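# Identifying Unknown Distribution Shifts under Unknown Dynamics: A Timescale Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that adapts to distribution shifts must tell a change of environment from the memory of the series itself. Existing guarantees keep the environment out of the dynamics, restrict the form of the transitions, or impose rank conditions. We show that a separation of timescales can replace all three. For any uniformly stable family of continuous transition densities, locally bounded above and below and of any lag, the environment process and all its transition laws are identifiable once the switching probability is below a positive threshold. The threshold does not depend on the number of environments, which may be uncountable, or on how close they are. For lag one we determine it within a factor of two. If the past changes the transition density by a factor of at most $\theta$ before normalization, identifiability holds for switching probability $\varepsilon<1/(2\theta)$ and can fail for $\varepsilon\ge 1/(1+\theta)$. The second value is the exact threshold for binary series with finitely many environments, and for models of full rank. Above it, the timescales of the environment and of the dynamics can be exchanged without changing the data.

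## 1 Introduction

A common approach to nonstationary forecasting is to infer a latent environment, update what depends on it, and keep the rest. The approach is meaningful only if the data determine the environments.

Existing guarantees are of two types. The first type keeps the environment out of the temporal dynamics. In the UDA model of Li et al. (2024), the nonstationary variables are independent over time given the environment, and the stationary variables evolve separately. The environments are then identified as in an ordinary hidden Markov model, assuming a known number of states, a full-rank transition matrix and linearly independent emissions. The second type lets the environment change the dynamics, but requires parametric transitions, sparsity or injectivity conditions (Song et al., 2023, 2024; Balsells-Rodas et al., 2026; Hu and Shum, 2012). Appendix A discusses these works.

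UDA estimates its environments with an *autoregressive* hidden Markov model, and its stated aim is to avoid extra assumptions on transitions. This raises the question of whether such a model is identifiable when the transitions are unrestricted. In general it is not. We construct pairs of two-state models that generate exactly the same data, although both have invertible transition matrices and linearly independent kernels. One has the slower environment, and the other has the longer memory.

This example suggests that the missing assumption concerns timescales. We prove that it suffices for the environment to change more slowly than the series forgets its past (Theorem 3.1), and we quantify how much more slowly (Theorems 3.2 and 3.3). As a consequence, stationary and nonstationary latent variables can be disentangled even when they interact (Corollary 3.4).

These results are exact at a fixed switching rate. They do not come from estimating long segments one at a time, since the environments may be too similar for any segment to distinguish them.

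## 2 Problem Setup

### 2.1 Data Generation Process for Time Series Data

Observations lie in a locally compact separable metric space $\mathcal X$ with a Radon measure $dy$ of full support, such as $\mathbb R^n$ or a finite set. Fix a lag $p\ge1$ and write $X_t=(x_{t-p+1},\dots,x_t)$. For a window $X\in\mathcal X^p$, let $Xy$ be the window obtained by dropping the oldest entry and appending $y$. A *kernel* is a continuous function $k:\mathcal X^p\times\mathcal X\to(0,\infty)$ with $\int k(X,y)\,dy=1$.

A *model* consists of a standard Borel space $\mathcal E$ of environments, a Markov transition $A$ on $\mathcal E$, kernels $k_e$ measurable in $e$, and an arbitrary law for $(X_0,e_1)$. Given everything drawn earlier,

$$x_t\sim k_{e_t}(X_{t-1},\cdot),\qquad e_{t+1}\sim A(e_t,\cdot).\tag{1}$$

The environment need not be stationary or recurrent. We assume throughout:

- **A1 (Positive Density).** $\log k_e(X,y)$ is bounded on compact sets, uniformly in $e$.
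- **A2 (Persistent Environments).** $A(e,\{e\})\ge1-\varepsilon$ for every $e$, where $\varepsilon>0$.

### 2.2 Identifying the Distribution Shifts

A class of models is **identifiable** if any two of its members that give the observations the same law also give the same *joint* law to the observations and the kernel sequence $(k_{e_t})_{t\ge p}$.

If distinct environments have distinct kernels, then $k_{e_t}$ is a relabeling of $e_t$. The data then determine, up to label swapping, the environments that are visited, their kernels, the transition $A$, and the posterior distribution of the shift times. The definition also covers environments that share a kernel.

## 3 Identification of Latent Variables

### 3.1 Latent Environment Identification

**Theorem 3.1 (Identifiability under rare switching).** *Let $\mathcal K$ be a set of kernels whose logarithms are uniformly bounded on compact sets. Assume:*

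- **A3 (Stable Dynamics).** *There are $\gamma\in(0,1)$, $b<\infty$ and a continuous $v:\mathcal X^p\to[1,\infty)$ with compact sublevel sets such that*
$$\int k(X,y)\,v(Xy)\,dy\le\gamma v(X)+b\qquad\text{for all }k\in\mathcal K,\ X\in\mathcal X^p.$$

*Then there is $\varepsilon_0>0$ such that the class of all models with kernels in $\mathcal K$ and $\varepsilon\le\varepsilon_0$ is identifiable.*

**Proof Sketch.** For two observationally equivalent models, let $U_X$ be the space of functions of the environment whose posterior means agree after every history ending in $X$. It suffices to show that $U_X$ does not depend on $X$. The joint transition operator has a slow spectral part, due to the environment, and a fast part, due to the dynamics. Projecting onto the slow part gives a map from $U_X$ into $\bigcap_{X'}U_{X'}$. This map is close to multiplication by a positive function, which forces its image to be all of $U_X$. See Appendix B.3.

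### 3.2 The Threshold

Let $p=1$. We measure the memory of the series by a number $\theta\ge1$.

- **A4 (Bounded Dependence).** $k_e(x,y)=c_e(x,y)\,q_e(y)/h_e(x)$, where $c$ is jointly measurable with $1\le c\le\theta$, $q_e$ is a probability density, and $h_e(x)=\int c_e(x,y)q_e(y)\,dy$.

One part of the next theorem also uses a rank condition.

- **A5 (Full Rank).** $\mathcal E$ is finite, and two conditions hold for every $x$. The laws of $(x_{t+1},x_{t+2},\dots)$ given $x_t=x$ and $e_{t+1}=e$ are linearly independent over $e$. The posterior vectors of $e_{t+1}$, given histories $x_1,\dots,x_t$ that end in $x$, span $\mathbb R^{\mathcal E}$.

**Theorem 3.2 (Explicit threshold).** *Consider the class of models satisfying A1, A2 and A4.*

*(a) If $2\varepsilon\theta<1$, the whole class is identifiable.*

*(b) If $\varepsilon(1+\theta)<1$, the subclass satisfying A5 is identifiable.*

*(c) If $\varepsilon(1+\theta)<1$ and $|\mathcal X|=2$, the subclass with finitely many environments is identifiable.*

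**Proof Sketch.** Mark a transition $x\to y$ with probability $1/c_e(x,y)$. At a mark, the series forgets its previous value. We show that two equivalent models can be marked consistently. If $2\varepsilon\theta<1$, the next mark usually precedes the next switch, and this gives a map close to the identity that plays the same role as in Theorem 3.1. Parts (b) and (c) count slow eigenvalues. See Appendices B.4 and B.5.

Put $\tau=(\theta-1)/(\theta+1)$. For $\theta>1$ and $r,s\in(0,\tau]$, let $\mathcal M(r,s)$ be the stationary model with $e_t,x_t\in\{\pm1\}$ and

$$\Pr(e_{t+1}\ne e_t)=\frac{1-r}2,\qquad k_e(x,y)=\frac{1+y(sx+\sigma_se)}2,\qquad \sigma_s=\sqrt{(1-s\tau)(1-s/\tau)}.$$

Thus $r$ is the autocorrelation of the environment and $s$ is the autoregressive coefficient.

**Theorem 3.3 (Exchange of timescales).** *Each $\mathcal M(r,s)$ satisfies A1 and A4, and $\mathcal M(r,s)$ and $\mathcal M(s,r)$ give the observations the same law. Consequently, for $\theta>1$:*

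*(a) If $\varepsilon(1+\theta)\ge1$, identifiability fails for binary series, even with two environments, invertible $A$ and linearly independent kernels.*

*(b) If $\varepsilon(1+\theta)>1$, it fails even under A5.*

*(c) If $\varepsilon(1+\theta)>1$, it also fails for smooth kernels on $\mathbb R$.*

**Proof Sketch.** The recursion for the one-step forecast is symmetric in $r$ and $s$. See Appendix B.6.

Binary series with finitely many environments are therefore identifiable **if and only if** the odds of staying, $(1-\varepsilon)/\varepsilon$, exceed $\theta$. For the whole class, we leave the range $1/(2\theta)\le\varepsilon<1/(1+\theta)$ unresolved.

### 3.3 Component-wise Identification of Stationary and Nonstationary Latent Variables

Let $\mathcal X$ be a Riemannian manifold with volume measure $dy$. Suppose that $x_t=g(z_t)$ for a $C^2$ diffeomorphism $g:\mathbb R^n\to\mathcal X$. Given $e_t=e$ and the latent window $Z$, let $z_t$ have density $\prod_i\exp\eta_{e,i}(z_i,Z)$, with each $\eta_{e,i}$ of class $C^2$ in $z_i$. Call coordinate $i$ *stationary* if $\eta_{e_t,i}$ almost surely equals one fixed function for all $t\ge p$. Every coordinate may depend on the past of every other.

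**Corollary 3.4 (Component-wise identification).** *Suppose two such models belong to an identifiable class from Theorem 3.1 or 3.2 and give the observations the same law. Assume that the first satisfies:*

- **A6 (Sufficient Variability).** *Let $\mathcal E'$ be any measurable set that almost surely contains $e_t$ for all $t\ge p$. For every $z$, the vectors $(\partial_{z_i}\eta_{e,i},\,\partial^2_{z_i}\eta_{e,i})_{i\le n}$, as $e\in\mathcal E'$ and $Z$ vary, lie in no affine hyperplane of $\mathbb R^{2n}$.*

*Then their latent variables agree up to a permutation and component-wise diffeomorphisms. The permutation matches the stationary coordinates of the two models.*

**Proof Sketch.** Once the kernels are identified, the argument for observed environments applies (Hyvärinen et al., 2019; Yao et al., 2022). See Appendix B.7.

### 3.4 Comparison with Existing Methods

| Result | Environment changes the dynamics | Environments | Main condition |
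|---|---|---|---|
| Li et al. (2024) | No | Finite, known number | Separate blocks, linear independence |
| Alexandrovich et al. (2016) | No | Finite | Full-rank $A$, distinct emissions |
| Balsells-Rodas et al. (2026) | Yes | Finite | Analytic Gaussian transitions, or abstract independence conditions |
| Song et al. (2024) | Yes | Finite, known number | Sparsity, regime determined by $(x_{t-1},x_t)$ |
| Hu and Shum (2012) | Yes | Continuous | Injective operators, distinct cross-ratios |
| Theorems 3.1 and 3.2(a) | Yes | Arbitrary | Slow switching |

The earlier results allow fast switching, so ours do not contain them. Theorem 3.3 shows that fast switching requires some further assumption.

### 3.5 Discussion of Assumptions

**Positive Density.** A1 is automatic for finitely many kernels. It also holds for any continuous parametrization by a compact set.

**Persistent Environments.** A2 implies that an environment lasts at least $1/\varepsilon$ steps on average. It constrains the fitted model as well as the true one, and can be enforced by bounding the diagonal of the fitted transition matrix.

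**Stable Dynamics.** A3 covers nonlinear autoregressions $x_t=f_{e_t}(X_{t-1})+\text{noise}$ with $|f_e(X_t)|\le a\max_{i<p}|x_{t-i}|+a'$ for some $a\in(0,1)$, and Gaussian noise whose covariance is bounded above and below. One can take $v(X_t)=1+\max_{i<p}a^{i/p}|x_{t-i}|$.

**Bounded Dependence.** A4 describes a softmax transition in which the past shifts each logit by between $0$ and $\log\theta$. It does not limit how much the environments differ. It is invariant under smooth invertible mixing, because the Jacobian is absorbed into $q_e$.

## 4 Conclusion

Distribution shifts can be separated from unknown nonlinear dynamics without knowing how many environments there are or what form the transitions take. It suffices that the shifts be slow relative to the memory of the series, and for lag one the switching probability that can be tolerated is of order $1/\theta$. Our results concern population distributions. Finite-sample rates and the exact constant for the whole class in Theorem 3.2 remain open.

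## Appendix A. Related Works

**Identifiability of hidden regimes.** Allman et al. (2009), Gassiat et al. (2016) and Alexandrovich et al. (2016) identify hidden Markov models with conditionally independent observations. Hälvä and Hyvärinen (2020) and Li et al. (2024) bring this theory to nonlinear ICA. For switching dynamics, Song et al. (2023) and Balsells-Rodas et al. (2026) treat Gaussian transitions, and Hulsman et al. (2026) treat exponential families.

The closest nonparametric result is that of Hu and Shum (2012), which also allows feedback from the observations to the latent state. They distinguish states by the cross-ratios of their kernels, a device that we borrow in Lemma B.4. Cross-ratios cannot distinguish kernels whose ratio has the form $a(x)b(y)$. The kernels have such ratios in the UDA model, in linear Gaussian autoregressions with a switching intercept, and in $\mathcal M(r,s)$. Our theorems identify the kernels themselves in these cases too, when switching is slow.

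**Timescales and regeneration.** The spectral separation of slow and fast motion goes back to Simon and Ando (1961). Our marks are the splitting of Nummelin (1978), in the retrospective form of Mykland et al. (1995). Theorem 3.3 is a finite-state relative of the classical confusion between lagged effects and serially correlated errors (Griliches, 1967). Its part (c) uses the intertwining of Rogers and Pitman (1981).

## Appendix B. Identification Guarantees

In B.1–B.5, fix two models with the same observation law and $\varepsilon<1/2$. Let $\mathcal E=\mathcal E^1\sqcup\mathcal E^2$ be the disjoint union of their environment spaces, with $A$ and $k$ defined piecewise. Let $H$ be the space of bounded measurable functions on $\mathcal E$, with the supremum norm. Functions such as $k(X,y):e\mapsto k_e(X,y)$ act on $H$ by multiplication. By A2,

$$A=(1-\varepsilon)I+\varepsilon R$$

for a Markov operator $R$. With $\lambda=1-2\varepsilon$, the Neumann series gives $\|A^{-1}\|\le1/\lambda$.

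### B.1 Reduction to a family of subspaces

The first lemma is the standard method of continuity.

**Lemma B.1.** *Let $T$ be a bounded operator on a Banach space, and suppose $\|(T+s)f\|\ge a\|f\|$ for some $a>0$ and all $s\ge0$ and $f$. Then $T$ is onto.*

*In particular, let $Y\subset H$ be a closed subspace, and let $d\in H$ have $\inf d>0$. Then $dAY\subset Y$ implies $dAY=Y$, and $dY\subset Y$ implies $dY=Y$.*

*Proof.* The operator $T+s$ is invertible for large $s$. Whenever it is invertible, its inverse has norm at most $1/a$. Invertibility therefore propagates down to $s=0$ in steps of at most $a/2$.

For the special cases, we have pointwise

$$|(dA+s)f|\ge d\,\big((1-\varepsilon)|f|-\varepsilon\|f\|\big),$$

so $\|(dA+s)f\|\ge\lambda(\inf d)\|f\|$. Also $\|(d+s)f\|\ge(\inf d)\|f\|$. ∎

Write $\mathbb E^\Delta=\mathbb E^1-\mathbb E^2$. For $\varphi\in C_c(\mathcal X^p)$, $n\ge p$ and points $y_1,\dots,y_n$, define

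$$\ell(f)=\mathbb E^\Delta\Big[\varphi(X_0)\prod_{t=1}^nk_{e_t}(X_0y_1\cdots y_{t-1},\,y_t)\;f(e_{n+1})\Big].\tag{2}$$

By A1, $\ell$ is a finite signed measure. Say that it *ends at* $(y_{n-p+1},\dots,y_n)$. Put

$$U_X=\{f\in H:\ \ell(f)=0\text{ for every }\ell\text{ ending at }X\},\qquad U_*=\bigcap_XU_X.$$

As annihilators of measures, these spaces are closed under bounded pointwise limits and, by Fubini's theorem, under the integrals used below.

As a function of $(y_1,\dots,y_n)$, the quantity $\ell(1)$ is the difference of two densities of the same measure. It is continuous by A1, so it vanishes everywhere. Appending one point $y$ in (2) replaces $\ell(f)$ by $\ell(k(X,y)Af)$. Therefore

$$1\in U_*,\qquad k(X,y)\,A\,U_{Xy}\subset U_X.\tag{3}$$

Integrating over $y$ gives $AU_*\subset U_*$. Hence $AU_*=U_*$ by Lemma B.1.

**Lemma B.2.** *If $U_o=U_*$ for one window $o$, the two models give the same joint law to the observations and $(k_{e_t})_{t\ge p}$.*

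*Proof.* Suppose $U_X=U_*$. By (3),

$$k(X,y)AU_{Xy}\subset U_*\subset U_{Xy}.$$

Lemma B.1 makes both inclusions equalities. Thus $U_{Xy}=U_*$ and $k(X,y)U_*=U_*$. Every window is reached from $o$ in $p$ steps, so these identities hold for all $X$ and $y$.

The multipliers preserving $U_*$ form an algebra that contains the constants and is closed under bounded pointwise limits. By the monotone class theorem, it contains every bounded measurable function of $k_e$.

Take $n\ge p$, points $y_1,\dots,y_n$, and bounded functions $f_p,\dots,f_n$ of $k_e$. For $t>p$, put $d_t=k((y_{t-p},\dots,y_{t-1}),y_t)$. The function

$$f_p\,A\,d_{p+1}f_{p+1}\,A\cdots A\,d_nf_n$$

lies in $U_*$, so it equals $Af$ for some $f\in U_*$. Applying (2), with the points $y_1,\dots,y_p$, to this $f$ gives

$$\mathbb E^\Delta\Big[\varphi(X_0)\prod_{t=1}^nk_{e_t}(X_0y_1\cdots y_{t-1},y_t)\prod_{t=p}^nf_t(e_t)\Big]=0.$$

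Integrating against test functions of $y_1,\dots,y_n$ shows that all finite-dimensional joint laws agree. ∎

### B.2 The slow projection

Write $K_ef(X)=\int k_e(X,y)f(Xy)\,dy$. Under either A3 or A4, each $K_e$ has an invariant law $\pi_e$, and there are constants $C_0$, $b_0$ and $\delta<1$ such that

$$\pi_e(v)\le b_0,\qquad |K_{e_1}\cdots K_{e_n}f(X)-K_{e_1}\cdots K_{e_n}f(X')|\le C_0\delta^n\big(v(X)+v(X')\big)\tag{4}$$

for all $n\ge0$, all $e,e_1,\dots,e_n$ and all $|f|\le v$. The laws $\pi_e$ are limits of iterates, so they are measurable in $e$.

*Under A3*, we use Theorems 1.2 and 1.3 of Hairer and Mattingly (2011). Suppose a Markov operator $Q$ satisfies $Qv\le\gamma'v+b'$ with $\gamma'<1$. Suppose also that $Q(X,\cdot)\ge\alpha\nu$ on $\{v\le r\}$, for a probability measure $\nu$, some $\alpha>0$ and some $r>2b'/(1-\gamma')$. Then $Q$ has a unique invariant law and strictly contracts the distance $\int(1+\beta v)\,d|\mu_1-\mu_2|$. The constant $\beta>0$ and the contraction factor depend only on $\gamma',b',\alpha,r$.

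Products of $p$ kernels from $\mathcal K$ satisfy these hypotheses with common constants, because their densities are uniformly bounded below on compact sets. This gives (4), with $b_0=b/(1-\gamma)$ and with $C_0,\delta$ depending only on $\mathcal K$ and A3.

*Under A4*, the odds of any event under $k_e(x,\cdot)$ and $k_e(x',\cdot)$ differ by a factor of at most $\theta^2$. Its two probabilities therefore differ by at most $\tau$, so $K_e$ contracts oscillations by the factor $\tau$. This gives (4) with $v=1$, $C_0=b_0=1$ and $\delta=\tau$.

Let $S$ be the Banach space of measurable functions $F(e,X)$ with finite norm $\sup|F|/v$. We regard $H$ as the closed subspace of functions that do not depend on $X$. With $A$ acting on the variable $e$, put

$$PF(e,X)=\int k_e(X,y)\,(AF)(e,Xy)\,dy,\qquad \bar F(e)=\pi_e\big(F(e,\cdot)\big),$$

$$\Gamma=\{F\in S:\ F(\cdot,X)\in U_X\text{ for all }X\}.$$

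Then $P=A$ on $H$. The subspace $\Gamma$ is closed, $\Gamma\cap H=U_*$, and $P\Gamma\subset\Gamma$ by (3).

**Lemma B.3.** *Suppose $\delta<\lambda$. The spectrum of $P$ lies in the union of the disjoint discs $D_0=\{|\omega|\le\delta\}$ and $D_1=\{|\omega-(1-\varepsilon)|\le\varepsilon\}$. The Riesz projection $\Pi$ for $D_1$ has range $H$, and*

$$\Pi\Gamma=U_*,\qquad \|\Pi F-\bar F\|_\infty\le\frac{2C_0b_0\,\varepsilon}{\lambda-\delta}\,\|F\|.\tag{5}$$

*Proof.* We have

$$P^nF(e,\cdot)=\mathbb E\big[K_{e_1}\cdots K_{e_n}F(e_{n+1},\cdot)\mid e_1=e\big].$$

By (4), the operator induced by $P$ on $S/H$ has spectrum in $D_0$, after complexification. The spectrum of $P$ on $H$ lies in $D_1$. An operator that is invertible on an invariant subspace and on the quotient is invertible, which proves the first claim. The projection $\Pi$ is real, is the identity on $H$, and induces zero on $S/H$. Its range is therefore $H$.

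Let $F\in\Gamma$, and let $\psi$ be a continuous functional vanishing on $\Gamma$. The function $\omega\mapsto\psi((\omega-P)^{-1}F)$ is analytic on the connected set $\mathbb C\setminus(D_0\cup D_1)$. It vanishes for large $|\omega|$ by the Neumann series, so it vanishes on that whole set. By Hahn–Banach, $\Pi\Gamma\subset\Gamma$. Hence $\Pi\Gamma=\Gamma\cap H=U_*$.

For $G=P^nF$, invariance of $\pi_e$ gives

$$(\overline{PG}-A\bar G)(e)=\varepsilon\int R(e,de')\,(\pi_e-\pi_{e'})\big(G(e',\cdot)\big).$$

By (4), the absolute value of this is at most $2C_0b_0\varepsilon\delta^n\|F\|$. The spectral radius formula gives $\|P^n-A^n\Pi\|=o(\lambda^n)$, so $A^{-n}\overline{P^nF}\to\Pi F$. Telescoping this sequence and using $\|A^{-1}\|\le1/\lambda$ proves the inequality in (5). ∎

### B.3 Proof of Theorem 3.1

Fix a window $o=(o_1,\dots,o_p)$. The set $Z=\{v\le2b_0\}$ is compact, and $\pi_e(Z)\ge1/2$ for all $e$. Put $d_j(X)=k(Xo_1\cdots o_{j-1},o_j)$. There is $L\ge1$, independent of the two models, such that $L^{-1}\le d_j(X)\le L$ for $X\in Z$ and $j\le p$.

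For $w\in U_o$, define

$$F_w(\cdot,X)=1_Z(X)\;d_1(X)A\,d_2(X)A\cdots d_p(X)A\,w.$$

By (3), $F_w\in\Gamma$. Thus $\Lambda w=\Pi F_w$ defines a bounded map $U_o\to U_*\subset U_o$. Since $\|A-I\|\le2\varepsilon$,

$$|F_w|\le L^p\|w\|,\qquad |F_w-1_Z\,d_1\cdots d_p\,w|\le2p\varepsilon L^p\|w\|.$$

The function $m=\overline{1_Zd_1\cdots d_p}$ is at least $L^{-p}/2$, and (5) gives

$$\|\Lambda w-mw\|\le2\varepsilon L^p\Big(p+\frac{C_0b_0}{\lambda-\delta}\Big)\|w\|.$$

Choose $\varepsilon_0>0$ so that

$$2\varepsilon_0<1-\delta,\qquad 4\varepsilon_0L^{2p}\Big(p+\frac{C_0b_0}{1-2\varepsilon_0-\delta}\Big)<1.$$

For $\varepsilon\le\varepsilon_0$, the operators $\Lambda+s$ are bounded below uniformly in $s\ge0$. By Lemma B.1, $U_o=\Lambda U_o\subset U_*$. Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 3.2(a)

Now $p=1$. Fix $o\in\mathcal X$ and define the cross-ratio function

$$\chi_e(x,y)=\frac{k_e(x,y)\,k_e(o,o)}{k_e(x,o)\,k_e(o,y)}.$$

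**Choice of factorization.** We may assume that $c_e(x,y)$ is a measurable function of $(\chi_e,x,y)$, the same function in both models.

To see this, let $\nu$ be a probability measure on $\mathcal E$ that dominates the law of every $e_t$ in both models. Disintegrate it along the Borel map $e\mapsto\chi_e\in C(\mathcal X^2)$. Outside a $\nu$-null set, the conditional law $\nu_{\chi_e}$ is concentrated on environments with cross-ratio function $\chi_e$. On the null set, replace $k_e$ by the kernel of one fixed environment outside it. This changes neither the laws nor the functionals (2). Put

$$c'_e(x,y)=\exp\int\log c_{e'}(x,y)\,\nu_{\chi_e}(de').$$

Then $1\le c'_e\le\theta$, and $c'_e$ has cross-ratio function $\chi_e$. So $k_e/c'_e$ is a function of $x$ times a function of $y$. Normalizing the second factor gives a factorization as in A4, with $c'$ in place of $c$.

**Lemma B.4.** *Each $U_x$ is invariant under bounded measurable functions of $\chi_e$. Moreover, there is a single closed subspace $W\subset H$ such that*

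$$W=h(x)\,U_x=q(y)\,A\,U_y\qquad\text{for all }x,y.$$

*Proof.* By (3) and Lemma B.1, $k(y,y)AU_y=U_y$. With $g_{xy}=k(x,y)/k(y,y)$, relation (3) becomes $g_{xy}U_y\subset U_x$. Lemma B.1 then gives

$$U_x=g_{xy}g_{yx}U_x\subset g_{xy}U_y\subset U_x.$$

Thus $U_x=g_{xy}U_y=k(x,y)AU_y$.

Since $\chi(x,y)=g_{xy}/(g_{xo}g_{oy})$, the multiplier $\chi(x,y)$ preserves $U_y$. Multipliers commute, so it preserves every $U_z=g_{zy}U_y$. The monotone class theorem gives the first claim. In particular, $c(x,y)U_x=U_x$. Substituting $k=cq/h$ into $U_x=k(x,y)AU_y$ gives the second claim. ∎

Define

$$BF=\int q(y)\,(AF)(\cdot,y)\,dy,\qquad (Cw)(\cdot,x)=w/h(x).$$

The space $W$ is also an annihilator of measures, so Lemma B.4 gives

$$B\Gamma\subset W,\qquad CW\subset\Gamma,\qquad U_*=AU_*=BU_*\subset W.\tag{6}$$

**For each part of Theorem 3.2, it suffices to prove $W=U_*$.** Indeed, in that case $h(o)W\subset h(o)U_o=W$, so $h(o)W=W$ by Lemma B.1. Then $U_o=W=U_*$, and Lemma B.2 applies.

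In all three parts $\varepsilon(1+\theta)<1$, which is equivalent to $\tau<\lambda$. Hence Lemma B.3 applies, and

$$\|\Pi\|\le1+\frac{2\varepsilon}{\lambda-\tau}=\frac1{1-\varepsilon(1+\theta)}.\tag{7}$$

The operator $P-CB$ preserves $\Gamma$. It applies $A$ and then integrates against $(c-1)q/h$, a nonnegative function with total mass $1-1/h\le1-1/\theta$. For $w\in W$, the contraction

$$T_wF=Cw+(P-CB)F$$

therefore has a unique fixed point $F_w\in S$. This point lies in $\Gamma$ and depends linearly on $w$. It is the expected value of $w(e_t)$ at the next mark.

Let $\|w\|=1$, and define $\beta$ by $1-\beta=1/(1+\varepsilon(\theta-1))$. We claim that

$$\|F_w-(1-\beta)w\|\le\beta.\tag{8}$$

Suppose $F\in S$ satisfies $\|F-(1-\beta)w\|\le\beta$. Then $\|F\|\le1$, and so $|AF-aw|\le1-a$ with $a=(1-\varepsilon)(1-\beta)$. It follows that $|T_wF-uw|\le1-u$ pointwise, where

$$u=\frac1h+\Big(1-\frac1h\Big)a\ \ge\ \frac1\theta+\Big(1-\frac1\theta\Big)a=1-\beta.$$

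Hence $|T_wF-(1-\beta)w|\le(1-u)+(u-1+\beta)=\beta$. The contraction preserves this closed ball, which proves (8).

Now $\Lambda w=\Pi F_w$ maps $W$ into $U_*\subset W$. Since $\Pi w=w$, inequalities (7) and (8) give

$$\Big\|\frac{\Lambda}{1-\beta}-I\Big\|\le\frac{\varepsilon(\theta-1)}{1-\varepsilon(1+\theta)}.$$

The right side is less than $1$ exactly when $2\varepsilon\theta<1$. In that case $\Lambda$ is invertible on $W$, so $W=U_*$. ∎

### B.5 Proof of Theorem 3.2(b) and (c)

Here $\mathcal E$ is finite. By (6), it suffices to show that $\dim U_*\ge\dim W$.

**Part (b).** By (3), $U_x$ contains every vector $k(x,y_1)Ak(y_1,y_2)A\cdots k(y_{n-1},y_n)1$ of conditional densities of the future. By the first condition in A5, restriction to $\mathcal E^1$ maps $U_x$ onto $\mathbb R^{\mathcal E^1}$.

Under A4, $k_e(x_0,y)\le\theta q_e(y)$, so we may let $\varphi\uparrow1$ in (2). An element of $U_x$ that vanishes on $\mathcal E^1$ is therefore orthogonal to the posterior vectors of the second model for all histories ending in $x$. It is zero by the second condition in A5. Restriction to $\mathcal E^1$ is thus a bijection from $U_x$, and hence from $W$, onto $\mathbb R^{\mathcal E^1}$.

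Given $f\in\mathbb R^{\mathcal E^1}$, let $w(x)\in W$ be the element that restricts to $h(x)f$. Then $F(\cdot,x)=w(x)/h(x)$ is bounded and measurable, lies in $\Gamma$, and equals $f$ on $\mathcal E^1$. The operators $P$ and $\Pi$ act separately on the two models, so $\Pi F\in U_*$ also equals $f$ on $\mathcal E^1$. Therefore $\dim U_*\ge|\mathcal E^1|=\dim W$. ∎

**Part (c).** Take $\mathcal X=\{\pm1\}$ with counting measure. The odds ratio of $k_e$ lies in $[\theta^{-2},\theta^2]$, so it equals $((1+\tau_e)/(1-\tau_e))^2$ for some $|\tau_e|\le\tau$. We can therefore factor $k=cq/h$ with

$$c_e(x,y)=1+\tau_exy,\qquad q_e(y)=\frac{1+\xi_ey}2,\qquad h_e(x)=1+\tau_e\xi_ex,\qquad|\xi_e|<1.$$

This $c$ is a positive function of $\chi_e$, so Lemma B.4, relation (6) and the reduction to $W=U_*$ hold for this factorization. For $s\ge0$, the operator

$$P_s=P+s\,C(1-\tau_e^2)B$$

preserves $\Gamma$. Fix $\rho\in(\tau,\lambda)$.

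*Step 1: $P_s$ has no eigenvalue of modulus $\rho$.* For $s=0$ this follows from Lemma B.3. Let $s>0$ and $\mu=1+1/s$, and suppose $P_sF=\omega F$ with $|\omega|=\rho$. Write $AF(e,y)=m(e)+d(e)y$. Then $P_sF(e,x)=M+\tau_eDx$, where

$$M=m+Y,\qquad D=d-\xi Y,\qquad Y=\kappa s(m+\mu\xi d),\qquad\kappa=\frac{1-\tau_e^2}{1-\tau_e^2\xi^2}\in(0,1].$$

Indeed, after multiplication by $h_e(x)$, both sides equal

$$(m+\xi d)\big(1+s(1-\tau_e^2)\big)+\tau_ex(\xi m+d).$$

At every $e$,

$$\big(|M|^2-\mu|D|^2\big)-\big(|m|^2-\mu|d|^2\big)=|Y|^2\Big(\frac2{\kappa s}+1-\mu\xi^2\Big)\ge0.\tag{9}$$

Applying $A$ to the eigenvalue equation gives $\omega m=AM$ and $\omega d=A(\tau_eD)$. For complex numbers $a,b$,

$$|(1-\varepsilon)a+\varepsilon b|^2=\lambda\big((1-\varepsilon)|a|^2-\varepsilon|b|^2\big)+\varepsilon(1-\varepsilon)|a+b|^2.$$

This identity and Jensen's inequality give

$$\rho^2|m|^2\ge\lambda\big((1-\varepsilon)|M|^2-\varepsilon R|M|^2\big),\qquad \rho^2|d|^2\le\tau^2\big((1-\varepsilon)|D|^2+\varepsilon R|D|^2\big).$$

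Put $N=\lambda|M|^2+\mu\tau^2|D|^2$. Substituting into (9) and using $1-\varepsilon=\lambda+\varepsilon$ yields

$$\varepsilon(RN-N)\ge(\lambda^2-\rho^2)|M|^2+\mu(\rho^2-\tau^2)|D|^2.$$

At a maximizer of $N$ the left side is nonpositive, so $M=D=0$ there. Hence $N\equiv0$, which gives $P_sF=0$ and $F=0$.

*Step 2: counting eigenvalues.* By Step 1, the number of eigenvalues of $P_s|_\Gamma$ with modulus above $\rho$, counted with algebraic multiplicity, does not depend on $s$. At $s=0$ it is $\dim\Pi\Gamma=\dim U_*$.

The matrix $BC$ is the sum of a diagonal matrix with entries at least $(1-\varepsilon)/(1+\tau)$ and a matrix of norm at most $\varepsilon/(1-\tau)$. The first number exceeds the second because $\varepsilon(1+\theta)<1$. So $(1-\tau_e^2)BC$ is invertible on $W$.

It follows that $C(1-\tau_e^2)B$ has $\dim W$ nonzero eigenvalues on $\Gamma$. This operator is the limit of $P_s/s$ as $s\to\infty$, so at least $\dim W$ eigenvalues of $P_s|_\Gamma$ tend to infinity. Therefore $\dim U_*\ge\dim W$. ∎

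### B.6 Proof of Theorem 3.3

Put $\Sigma=\tau+1/\tau>2$, so that $\sigma_s^2=1+s^2-s\Sigma<(1-s)^2$. The kernels are therefore positive. Both have odds ratio

$$\frac{(1+s)^2-\sigma_s^2}{(1-s)^2-\sigma_s^2}=\frac{\Sigma+2}{\Sigma-2}=\theta^2.$$

Thus A4 holds with $c(x,y)=\theta$ for $x=y$ and $c(x,y)=1$ otherwise.

For a history $x_0,\dots,x_t$ of probability $\alpha_t$, let

$$\zeta_t=\alpha_t\,\mathbb E[e_{t+1}\mid x_0,\dots,x_t],\qquad \beta_t=\alpha_t\,\mathbb E[x_{t+1}\mid x_0,\dots,x_t]=sx_t\alpha_t+\sigma_s\zeta_t.$$

With $x=x_t$ and $y=x_{t+1}$, Bayes' rule gives

$$2\alpha_{t+1}=\alpha_t+y\beta_t,\qquad 2\zeta_{t+1}=r\big((1+sxy)\zeta_t+\sigma_sy\alpha_t\big).$$

Eliminating $\zeta$ gives

$$2\beta_{t+1}=\big((r+s-rs\Sigma)y-rsx\big)\alpha_t+(r+s+rsxy)\beta_t.\tag{10}$$

The recursion for $(\alpha_t,\beta_t)$ is symmetric in $r$ and $s$.

The stationary law is unique, and hence invariant under changing all signs. So $\alpha_0=1/2$ and $\beta_0=\rho_1x_0/2$ for some $\rho_1$. Summing (10) at $t=0$ over $x_0$ gives

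$$\rho_1=\frac{r+s-rs\Sigma}{1-rs},$$

which is also symmetric. The two observation laws are therefore equal.

**(a)** Every $\mathcal M(\tau,s)$ with $s<\tau$ has switching probability $1/(1+\theta)$, invertible $A$ and two distinct kernels. These kernels vary with $s$. Its observation law is that of $\mathcal M(s,\tau)$. Since $\sigma_\tau=0$, this is the Markov chain with kernel $(1+\tau xy)/2$, whatever the value of $s$.

**(b)** Choose distinct $r,s$ strictly between $\max(0,1-2\varepsilon)$ and $\tau$. Both models satisfy A2, and their kernels differ. The first condition in A5 holds because $\sigma_r,\sigma_s\ne0$. For the second, (10) gives

$$2(\beta_1-\rho_1x_1\alpha_1)=-\alpha_0x_0(\rho_1-r)(\rho_1-s),\qquad \rho_1-s=\frac{r\sigma_s^2}{1-rs},\qquad \rho_1-r=\frac{s\sigma_r^2}{1-rs}.$$

For each $x_1$, the forecast $\beta_1/\alpha_1$ therefore depends on $x_0$, and so does the posterior of $e_2$. Two distinct probability vectors span $\mathbb R^2$. Stationarity now gives A5.

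**(c)** Choose $r$ strictly between $\max(0,1-2\varepsilon)$ and $\tau$. Let $dy$ be the standard Gaussian law. Take $\psi(y)=\tanh(Ly)$, with $L$ so large that $V=\int\psi^2\,dy\ge r/\tau$. Put $k(x,y)=1+r\psi(x)\psi(y)/V$. Then $1-\tau\le k\le1+\tau$ and $\int k(x,y)\psi(y)\,dy=r\psi(x)$.

For $a\in(0,1)$ and $e=\pm1$, the kernels

$$k_e(x,y)=k(x,y)\,\frac{1+ae\psi(y)}{1+are\psi(x)}$$

satisfy A1 and A4. Let the environment switch with probability $(1-r)/2$. Let $x_0$ be standard Gaussian, with $\Pr(e_1=e\mid x_0)=(1+are\psi(x_0))/2$.

By induction, $\Pr(e_{t+1}=e\mid x_0,\dots,x_t)=(1+are\psi(x_t))/2$, and $x_{t+1}$ has conditional density $k(x_t,\cdot)$. The observation law does not depend on $a$, while the kernels do. ∎

### B.7 Proof of Corollary 3.4

Let $\tilde g$ be the mixing function of the second model, and put $\phi=g^{-1}\circ\tilde g$. Let $\mathcal E'$ be the set of environments of the first model whose kernel has conditionally independent components in the coordinates $\tilde z=\tilde g^{-1}(x)$. This is a closed condition on the kernel. By identifiability, almost surely $e_t\in\mathcal E'$ for all $t\ge p$.

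For $e\in\mathcal E'$ and any $Z$, the function

$$\sum_i\eta_{e,i}(\phi_i(\tilde z),Z)+\log|\det D\phi(\tilde z)|$$

is a sum of functions of single coordinates of $\tilde z$. Take the difference $\Delta$ between two values of $(e,Z)$, which removes the Jacobian. Differentiating in $\tilde z_a$ and $\tilde z_b$, with $a\ne b$, gives

$$\sum_i\Big(\Delta\partial^2_{z_i}\eta_{e,i}\;\partial_a\phi_i\,\partial_b\phi_i+\Delta\partial_{z_i}\eta_{e,i}\;\partial_a\partial_b\phi_i\Big)=0.$$

By A6, $\partial_a\phi_i\,\partial_b\phi_i=0$ for every $i$. The invertible matrix $D\phi$ therefore has exactly one nonzero entry in each row and column. This pattern is locally constant, and hence constant on $\mathbb R^n$. So $\phi$ is a permutation composed with component-wise diffeomorphisms.

Whether a coordinate is stationary depends only on the law of $(k_{e_t})_{t\ge p}$ and on that coordinate up to reparametrization. The stationary coordinates of the two models therefore correspond. ∎
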